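\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\Fb}{\bar F}

\title{How far costlier switching can strengthen competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each consumer starts at one of $n$ differentiated sellers and may buy there, pay a cost to buy elsewhere, or exit. Such a switching cost can lower prices. This paper finds the largest possible fall when marginal costs are equal and valuations are i.i.d., measuring markups relative to a symmetric pure equilibrium with free switching. If the valuation density is log concave, then the sales-weighted average relative markup is at least $1/\sqrt n$. If the density is weakly increasing, then a seller with share $\mu$ of the initial visits has a relative markup of at least the root $\kappa<1$ of $\kappa+1/\kappa=1+1/\mu$. Both floors hold at every switching cost and in every pure or mixed equilibrium. Neither can be raised. For general densities there is no positive floor.
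\end{abstract}

Someone shopping for a boiler walks into one showroom, learns there how well each brand would suit her house, and checks what the other dealers charge. Buying elsewhere takes another trip. Each dealer therefore serves two groups at one price: its own visitors, and the visitors of its rivals, whose willingness to pay is reduced by the cost of the trip. Some in the second group would rather go without than switch. \cite{heinsalu2021} observes that their exit gives sellers a reason to cut prices when switching becomes costlier, even in a one-shot market without advertising. He argues that the effect is easier to obtain with more sellers.

That argument concerns the direction of the price change. The present paper asks how large the fall can be. The setting is the same oligopoly of $n$ sellers, with a common marginal cost and independent, identically distributed valuations. The sellers may receive unequal shares of the initial visits. Markups are compared to a symmetric pure equilibrium of the same market with free switching.

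The main result is for log concave valuation densities. No switching cost pushes the average markup paid by buyers below $1/\sqrt n$ of its frictionless level (Theorem~\ref{thm:main}). Uniform valuations come arbitrarily close to this floor. A second result covers weakly increasing densities, which include the increasing convex ones emphasised by \cite{heinsalu2021}. There the exact floor is lower, between $1/(n+1)$ and $1/n$ when visits are equally shared, and it applies to each seller separately (Theorem~\ref{thm:incr}). With no restriction on the shape of the density, a switching cost can remove almost the whole markup, even in a duopoly (Proposition~\ref{prop:none}).

The square root has a simple source. A seller can always return to the frictionless price and rely on its own visitors, so the industry keeps at least $1/n$ of its frictionless profit. At an optimal price, profit equals the squared markup times the mass of marginal consumers. If this mass does not grow, then the squared markup falls by at most a factor of $n$. The mass can grow, however, and profit can have two peaks in a seller's own price, one aimed at its visitors and one at switchers. The proofs therefore cannot presume that equilibria are symmetric, pure or unique. Both floors are shown to hold in all equilibria.

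\textbf{Magnitudes}

The table gives the fraction of the frictionless markup that survives in the worst case when visits are equally shared. In a duopoly, the largest possible cut is 29\% with a log concave density and 62\% with an increasing one.
\begin{center}
\begin{tabular}{lcccc}
\hline
Number of sellers & 2 & 3 & 5 & 10\\
\hline
Log concave density (average markup) & 0.707 & 0.577 & 0.447 & 0.316\\
Increasing density (each markup) & 0.382 & 0.268 & 0.172 & 0.092\\
\hline
\end{tabular}
\end{center}

\subsection*{Literature}
The closest work is \cite{heinsalu2021}, from which the model and the exit mechanism are taken. Its Theorem~4 states that prices decrease in the switching cost when the density is increasing and convex and visits are about equally shared. This sign does not hold in every such market, as Section~\ref{sec:ext} shows, and nothing below relies on it. The examples constructed here confirm that the mechanism operates and can be strong. In \cite{heinsalu2020}, consumers do not see rival prices before switching, and prices fall because the motive to hold up switchers weakens.

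\textbf{Multiperiod markets.}
Switching costs lower prices in \cite{klemperer1987}, \cite{dube2009} and \cite{cabral2016} because sellers invest in future customers. \cite{arie2014} point out that a small switching cost also creates a short-run motive to cut price, in order to compensate marginal switchers. For a logit duopoly with an outside option, \citet[Proposition~1]{chen2026} compute the first-order effect of a small switching cost on both the static and the dynamic price, and find both negative. The present paper treats only the one-shot market, but its bounds cover switching costs of any size, any number of sellers and whole classes of distributions. The author knows of no earlier bounds of this kind.

\textbf{Other related work.}
When prices are advertised, search costs can lower them by intensifying the competition to be visited first \citep{armstrong2011,choi2018}. Here the first visit does not respond to prices.

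With free switching, the model is that of \cite{perloff1985} with an outside option. \cite{caplin1991} and \cite{quint2014} study its equilibria under log concavity. Lemma~\ref{lem:compare} below is a version of Quint's monotonicity of demand elasticities. Writing the density as a function of the quantile is a device used by \cite{zhou2017} to compare oligopoly prices. That this function is concave exactly when the density is log concave is shown in \cite{bobkov1996}. Decomposing a concave function into tent functions is classical.

Section~\ref{sec:model} describes the market. Section~\ref{sec:results} proves the floors and their sharpness. Section~\ref{sec:ext} considers general densities and the direction of the price change.

\section{A market with initial visits and costly switching}
\label{sec:model}

There are $n\geq2$ firms with marginal cost $c$. They simultaneously choose prices $P_i\geq c$. A unit mass of consumers have valuations $v_1,\ldots,v_n$ drawn independently from a cdf $F$. Write $\Fb=1-F$. The density $f$ is bounded, is positive and continuous on an open interval $(\underline v,\bar v)$, and is zero elsewhere. The interval may be unbounded, and $\underline v\leq c<\bar v$. In \cite{heinsalu2021} its endpoints are $0$ and $1$. Call $f$ \emph{increasing} if it is weakly increasing on $(\underline v,\bar v)$.

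A share $\mu_k>0$ of consumers, independent of valuations, are the \emph{visitors} of firm $k$, with $\sum_k\mu_k=1$. A visitor of $k$ sees all prices and her valuations. Buying from any other firm costs her an extra $s\geq0$, so she faces the \emph{full prices}
\[
x_k=P_k,\qquad x_j=P_j+s\quad(j\neq k).
\]
She buys from the firm with the highest $v_j-x_j$ if this is positive, and otherwise exits. Ties have probability zero.

\begin{defi}
An \emph{equilibrium} is a profile of independent, possibly degenerate, price distributions, each of which maximises the firm's expected profit given the others and the consumer choices above.
\end{defi}

Denote firm $i$'s expected equilibrium profit by $\pi_i$, industry profit by $\Pi=\sum_i\pi_i$ and expected total sales by $Q$. A price slightly above $c$ wins some of a firm's visitors whatever its rivals charge, so $\pi_i>0$.

The benchmark $P^0$ is the price in a symmetric pure equilibrium at $s=0$. Such an equilibrium is assumed to exist. This is standard for log concave $f$ \citep{caplin1991,quint2014}, and it is verified in each example below. Positive profit implies $c<P^0<\bar v$.

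\begin{defi}
The \emph{relative markup} of a price $P$ is $(P-c)/(P^0-c)$. The \emph{average relative markup} of an equilibrium is $\Pi/[(P^0-c)Q]$.
\end{defi}

The average weights prices by sales. In a symmetric pure equilibrium it is the relative markup of the common price.

\section{The floor under the markup}
\label{sec:results}

Subtracting $c$ from prices and valuations, and then dividing these and $s$ by $P^0-c$, changes no decision. Except in the examples, therefore, let $c=0$ and $P^0=1$. Each price then equals its relative markup.

A consumer facing full prices $x$ buys from $i$ when $v_i$ exceeds the cutoff
\[
T_i(x)=\max\Big\{x_i,\ \max_{j\neq i}\{v_j+x_i-x_j\}\Big\}.
\]
The demand and the mass of marginal consumers at $x$ are
\[
D_i(x)=\E\Fb(T_i(x)),\qquad M_i(x)=\E f(T_i(x)).
\]
Let $d_i(P)$ and $m_i(P)$ be their averages over the consumer's initial firm and the rivals' prices when $i$ charges $P$.

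Put $W_i=\max\{0,\max_{j\neq i}\{v_j-P_j-s\}\}$. The cutoff of a visitor of $i$ is $P_i+W_i$, and that of any other consumer is at least $P_i+s+W_i$. The probability that a visitor of $i$ buys from $i$ at price $p$ is
\[
h_i(p)=\E\Fb(p+W_i),
\]
where the expectation includes the rivals' prices.

At the benchmark, the cutoff is $T^0=\max\{1,\max_{j\neq i}v_j\}$. It lies in $(\underline v,\bar v)$, so demand is differentiable there. With $u=F(1)\in(0,1)$, the first order condition gives
\begin{equation}
\label{foc0}
D^0:=\frac{1-u^n}{n}=\E\Fb(T^0)=\E f(T^0).
\end{equation}
Benchmark total sales are $Q^0=nD^0$.

The first lemma records the only two deviations used in the lower bounds: a return to the benchmark price and a small price increase.

\begin{lemma}
\label{lem:foc}
In any equilibrium, the support of firm $i$'s price has a positive minimum, and every $P$ in it satisfies
\[
\mu_ih_i(1)\leq\pi_i=Pd_i(P)\leq P^2m_i(P).
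\]
\end{lemma}
\begin{proof}
Profit is continuous in the own price, so every point of the support earns $\pi_i>0$. The support is closed and thus has a positive minimum. Price $1$ earns at least $\mu_ih_i(1)$. The function $\Fb$ is Lipschitz and has right derivative $-f$ at every positive argument. By bounded convergence, the right derivative of profit at $P$ is $d_i(P)-Pm_i(P)$, which cannot be positive.
\end{proof}

Define $\varphi(q)=f(F^{-1}(q))$ on $(0,1)$ and $\varphi(0)=\varphi(1)=0$, so that $f=\varphi\circ F$. If $f$ is log concave, then $\varphi$ is concave on $[0,1]$, because its interior slope is $(\log f)'\circ F^{-1}$. Then $\varphi(q)/q$ weakly decreases and $\varphi(q)/(1-q)$ weakly increases, so $F$ and $\Fb$ are log concave.

The next lemma shows that under log concavity, a firm has more marginal consumers per buyer when its full price is higher relative to every alternative. That statement is the case $\psi=\varphi$.

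\begin{lemma}
\label{lem:compare}
Let $f$ be log concave and let $\psi:[0,1]\to[0,\infty)$ be concave with $\psi(1)=0$. If $x_i\leq x_i'$, $x_i-x_j\leq x_i'-x_j'$ for all $j$, and $D_i(x')>0$, then
\[
\frac{\E\psi(F(T_i(x)))}{D_i(x)}\leq\frac{\E\psi(F(T_i(x')))}{D_i(x')}.
\]
\end{lemma}
\begin{proof}
The cdf of $T_i(x)$ is $H_x(t)=\mathbf 1_{\{t\geq x_i\}}\prod_{j\neq i}F(t-x_i+x_j)$. Set the ratio $H_{x'}/H_x$ to zero where $H_{x'}=0$. It is weakly increasing by log concavity of $F$, is right continuous, and runs from $0$ to $1$. It is therefore the cdf of some $\xi$, which may be taken independent of $T_i(x)$. Then $T_i(x')$ is distributed as $\max\{T_i(x),\xi\}$.

Let $\lambda$ be the left side of the claim, $Z=F(T_i(x))$ and $\chi(q)=\psi(q)-\lambda(1-q)$. Then $\chi$ is concave, $\chi(1)=0$ and $\E\chi(Z)=0$. Fix $q\in[0,1]$. If $\chi(q)\geq0$, then $\chi\geq0$ on $[q,1]$. If $\chi(q)<0$, then $\chi\leq\chi(q)$ on $[0,q]$, so $\chi(\max\{Z,q\})\geq\chi(Z)$. In both cases $\E\chi(\max\{Z,q\})\geq0$. Averaging over $q=F(\xi)$ gives the claim.
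\end{proof}

The third lemma shows that price cuts never outweigh the switching cost. A firm's visitors thus find its rivals no more attractive than at the benchmark.

\begin{lemma}
\label{lem:s}
If $f$ is log concave or increasing, then in any equilibrium, every price in every firm's support is at least $1-s$. Consequently $1+W_i\leq T^0$ and $h_i(1)\geq D^0$.
\end{lemma}
\begin{proof}
The first step is that for $t>0$ and $\sigma\geq0$,
\begin{equation}
\label{shift}
\E f(\max\{t,v_k+\sigma\})\leq\E f(\max\{t,v_k\}).
\end{equation}
Under either hypothesis, $f$ weakly decreases on $[t,\infty)$ or weakly increases on $(-\infty,t]$. In the former case (\ref{shift}) is immediate. In the latter, $2ab\leq a^2+b^2$ bounds the left side of (\ref{shift}) as follows:
\begin{align*}
f(t)F(t-\sigma)+\int_t^\infty f(z)f(z-\sigma)\,dz
&\leq f(t)F(t-\sigma)+\frac12\int_{t-\sigma}^tf^2+\int_t^\infty f^2\\
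&\leq f(t)F(t)+\int_t^\infty f^2.
\end{align*}
The last expression is the right side of (\ref{shift}).

For firms $i\neq k$, let $T^\sigma=\max\{1,v_k+\sigma,\max_{j\neq i,k}v_j\}$. This is $i$'s cutoff when $x_k=1-\sigma$ and all other full prices equal $1$. By (\ref{foc0}) and (\ref{shift}), $\E f(T^\sigma)\leq D^0$. The slope of $T^\sigma$ in $\sigma$ is $0$ or $1$, so
\[
\E\Fb(T^s)\geq D^0-\int_0^s\E f(T^\sigma)\,d\sigma\geq(1-s)D^0.
\]

Let $a$ be the lowest price in any support, say that of firm $i$, and suppose $a<1-s$. Take $P_i=a$, any initial firm and any rival prices from their supports. The full prices satisfy $x_i\leq1$, $x_i-x_k\leq s$ for one rival $k$, and $x_i-x_j\leq0$ for the others. Hence $T_i(x)\leq T^s$ and $D_i(x)\geq(1-s)D^0>0$.

If $f$ is log concave, then Lemma~\ref{lem:compare} yields
\[
\frac{M_i(x)}{D_i(x)}\leq\frac{\E f(T^s)}{\E\Fb(T^s)}\leq\frac1{1-s}.
\]
Now let $f$ be increasing. If $x_k<x_i$, raise $x_k$ to $x_i$, which by (\ref{shift}) does not lower $M_i$. The cutoff then lies in $(0,T^0]$, where $f$ is increasing. Thus the original $M_i(x)$ is at most $D^0$, and again $M_i(x)/D_i(x)\leq1/(1-s)$.

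In both cases, averaging gives $am_i(a)<d_i(a)$, contrary to Lemma~\ref{lem:foc}. Hence $P_j+s\geq1$ for all $j$, which implies the remaining claims.
\end{proof}

The markets that approach the floors are thin, in the sense that few consumers value any given product above its cost. To construct them, take a continuously differentiable $g>0$ on an interval $[0,L]$ with
\begin{equation}
\label{concrev}
2g(z)+zg'(z)>0\quad\text{on }[0,L].
\end{equation}
Let $G(p)=\int_p^Lg$ for $p\leq L$, and set $g=G=0$ beyond $L$. The \emph{$K$-market} has $c=0$ and a density proportional to $g(\max\{v,0\})$ on $(-K,L)$. A change of units moves its support to $(0,1)$ and its cost to $K/(K+L)$. For large $K$, firm $i$ behaves like a monopolist with profit
\[
R_i(p)=p\,[\mu_iG(p)+(1-\mu_i)G(p+s)].
\]

\begin{lemma}
\label{lem:thin}
For $s=0$, and for all $s\in(0,L)$ with at most $n$ exceptions, each $R_i$ has a unique maximiser $p_i^*$. Fix such an $s$. For all large $K$, the $K$-market has an equilibrium and all its equilibria are pure. One of them is symmetric if $s=0$ or the shares are equal. As $K\to\infty$, firm $i$'s price tends to $p_i^*$, uniformly over equilibria.
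\end{lemma}
\begin{proof}
By (\ref{concrev}) and $g>0$, $2g(z)+pg'(z)>0$ whenever $0\leq p\leq z\leq L$. Thus $R_i''<0$ on each of $[0,L-s]$ and $[L-s,L]$, which settles uniqueness at $s=0$. For $s>0$, the slope of $R_i$ jumps up at $L-s$, so this point is not a maximiser. Two maximisers must lie on opposite sides of it, and both then earn $\mu_i\max_ppG(p)$. At any smaller $s$, the lower one earns strictly more than this, so no maximiser lies in the upper interval. Each firm therefore has a tie for at most one $s$.

Let $I_i$ be an arbitrarily small closed interval around $p_i^*$ that avoids $0$, $L-s$ and $L$. In the $K$-market, $\Fb=\epsilon G$ on $[0,\infty)$, where $\epsilon=1/(Kg(0)+G(0))$. A cutoff has the form $x_i+W$ with $W=\max\{0,\max_{j\neq i}\{v_j-x_j\}\}$. Uniformly over the rivals' strategies, $\Pr(W>0)=O(\epsilon)$, and $W$ has a density $\rho=O(\epsilon)$ on $(0,\infty)$. Moreover,
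\[
\E G(x_i+W)=G(x_i)-\Pr(W>0)G(x_i)+\int_0^\infty G(x_i+w)\rho(w)\,dw.
\]
The last two terms are $O(\epsilon)$, and so are their derivatives. The derivative of the integral is Lipschitz, with constant at most $\sup\rho$ times the total variation of $g$. Therefore profit divided by $\epsilon$ equals $R_i$ plus a uniformly $O(\epsilon)$ error, whose derivative has Lipschitz constant $O(\epsilon)$ on $I_i$.

For large $K$, it follows that all best responses of $i$ lie in $I_i$ and that profit is strictly concave there. The best response is thus unique, and it is continuous in the rivals' prices. Brouwer's theorem gives an equilibrium. In a symmetric game, applying it to the best response to a common rival price gives a symmetric one.
\end{proof}

The first theorem gives the floor for increasing densities. Let $\kappa(\mu)$ be the root in $(0,1)$ of $\kappa+1/\kappa=1+1/\mu$. It lies between $\mu/(1+\mu)$ and $\mu$. For $r\in(0,1)$,
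\begin{equation}
\label{kappa}
r[\mu(2-r)+1-\mu]-\mu\quad\text{has the sign of}\quad r-\kappa(\mu).
\end{equation}

\begin{thm}
\label{thm:incr}
If $f$ is increasing, then for every $s$ and in every equilibrium, every price in firm $i$'s support has a relative markup of at least $\kappa(\mu_i)$.

The bound is sharp for all $n$, all shares and each $i$. For any $\varepsilon>0$, there are an increasing convex density on $(0,1)$, a cost $c\in(0,1)$ and an $s>0$ such that $P^0$ exists, a pure equilibrium exists, and in every equilibrium firm $i$'s relative markup is below $\kappa(\mu_i)+\varepsilon$.
\end{thm}
\begin{proof}
Let $P<1$ be in $i$'s support. For $p\in[P,1]$, Lemma~\ref{lem:s} gives $p+W_i\leq T^0<\bar v$, so $\E f(p+W_i)\leq D^0\leq h_i(1)$. Integrating over $p$ yields $h_i(P)\leq(2-P)h_i(1)$. The visitors of other firms have cutoffs of at least $P+s+W_i\geq1+W_i$, so they buy from $i$ with probability at most $h_i(1)$. By Lemma~\ref{lem:foc},
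\[
\mu_ih_i(1)\leq Pd_i(P)\leq P[\mu_i(2-P)+1-\mu_i]\,h_i(1).
\]
By (\ref{kappa}), $P\geq\kappa(\mu_i)$.

For sharpness, take $\delta\in(0,1)$, $L=1+\delta$ and
\[
g(p)=1+4(1-\delta)\delta^{-4}\max\{p-1,0\}^3.
\]
The $K$-market has an increasing, convex, twice continuously differentiable density. On $[0,1]$, $G(p)=2-p$. The concave function $pG(p)$ on $[0,L]$ thus peaks at $p=1$ with value $1$, and $P^0\to1$ by Lemma~\ref{lem:thin}.

Choose $r\in(\kappa(\mu_i),1)$ such that $s=1-r$ is not an exception in Lemma~\ref{lem:thin}. By (\ref{kappa}), $R_i(r)>\mu_i$. For $p\geq r+\delta$, $G(p+s)=0$ and so $R_i(p)\leq\mu_i$. Hence $p_i^*<r+\delta$. It remains to take $\delta$ small, $r$ close to $\kappa(\mu_i)$ and $K$ large.
\end{proof}

In this example, many valuations are bunched just above the benchmark price. The firm absorbs almost the whole switching cost to keep these buyers, and it is willing to do so until its profit has fallen to what its own visitors provide. Log concavity rules out such bunching. The next two lemmas quantify this, using
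\[
S(z)=1+z+\cdots+z^{n-1},\qquad B(z)=S(z)-1.
\]
Let $\gamma_k$ be the geometric mean of $F(P_j+s)$ over $j\neq k$. It measures how far the rivals of $k$ are priced out of reach of $k$'s visitors. By Lemma~\ref{lem:s}, $\gamma_k\geq u$ in equilibrium. A larger $\gamma_k$ makes a return to the benchmark price more profitable.

\begin{lemma}
\label{lem:home}
If $f$ is log concave, then in any equilibrium $h_k(1)\geq D^0\,\E S(\gamma_k)/S(u)$.
\end{lemma}
\begin{proof}
Fix the rivals' prices and let $x_j=P_j+s\geq1$. At price $1$, firm $k$ sells to a visitor with probability $\int_0^\infty f(1+t)\prod_{j\neq k}F(x_j+t)\,dt$. Substitute $\tau=\Fb(1+t)/\Fb(1)$. Log concavity of $\Fb$ gives $\Fb(x_j+t)\leq\tau\Fb(x_j)$. Together with H\"older's inequality, this yields
\[
\prod_{j\neq k}F(x_j+t)\geq\prod_{j\neq k}[1-\tau+\tau F(x_j)]\geq(1-\tau+\tau\gamma_k)^{n-1}.
\]
The probability is thus at least $(1-u)\int_0^1(1-\tau+\tau\gamma_k)^{n-1}d\tau=(1-u)S(\gamma_k)/n$. Take expectations and use $D^0=(1-u)S(u)/n$.
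\end{proof}

The key step bounds the industry's expected mass of marginal consumers, $M=\sum_i\E\,m_i(P_i)$. Its benchmark value is $Q^0$. High full prices may raise it, but by Lemma~\ref{lem:home} they also raise the profit that firms can secure.

\begin{lemma}
\label{lem:marg}
If $f$ is log concave, then in any equilibrium
\[
M\leq\max\bigg\{Q,\ \sum_k\pi_k\,\E\Big[n+\big(\sqrt n-1/P_k\big)^2\Big]\bigg\}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: tent functions.} For $z\in(0,1)$, define
\[
\Lambda_z(q)=\min\Big\{q,\ \frac{z(1-q)}{1-z}\Big\}=\frac{\min\{1-q,1-z\}}{1-z}-(1-q).
\]
For full prices $x$, let $N(z,x)=\sum_j\E\Lambda_z(F(T_j(x)))$. This is $\sum_jM_j(x)$ with $\varphi$ replaced by $\Lambda_z$ and the cutoffs left unchanged. By the second expression for $\Lambda_z$,
\[
N(z,x)=\frac{A(z,x)}{1-z}-Q(x).
\]
Here $Q(x)=1-\prod_jF(x_j)$ is the probability of a purchase, and $A(z,x)$ is the probability of purchasing a product with $F(v_j)>z$. Write $N^0(z)$ for $N(z,x)$ at $x=(1,\ldots,1)$. There $A=1-\max\{z,u\}^n$, so
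\[
N^0(z)=\frac{zQ^0}{1-z}\quad(z\leq u),\qquad N^0(z)=B(z)+u^n\quad(z\geq u).
\]
Since $A(z,x)\leq Q(x)$,
\begin{equation}
\label{low}
\frac{N(z,x)}{N^0(z)}\leq\frac{Q(x)}{Q^0}\qquad\text{for }z\leq u.
\end{equation}

A purchase counted in $A(z,x)$ requires $F(v_j)>\max\{z,F(x_j)\}$ for some $j$. Hence
\[
N(z,x)\leq\frac{1-\prod_j\max\{z,F(x_j)\}}{1-z}-1+\prod_jF(x_j).
\]
The right side weakly decreases in each $F(x_j)$ on $[z,1]$. Replacing each $F(x_j)$ by $\min\{z,F(x_j)\}$ gives
\begin{equation}
\label{tent}
N(z,x)\leq B(z)+\prod_j\min\{z,F(x_j)\}.
\end{equation}

\emph{Step 2: peaks above the benchmark.} Let $x$ be the full prices of a visitor of $k$, with all prices taken from their supports. Write $P=P_k$, $\gamma=\gamma_k\geq u$ and $\theta=F(P)$. The claim of this step is
\begin{equation}
\label{high}
\frac{N(z,x)}{N^0(z)}\leq\frac{S(\gamma)}{S(u)}\bigg[1+\Big(1-\frac1{\sqrt nP}\Big)^2\bigg]\qquad\text{for }z\geq u.
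\end{equation}

\emph{Case $P\leq1$.} The product in (\ref{tent}) is at most $u\gamma^{n-1}$, and $B(z)+u^n\geq uS(u)$. Therefore
\[
\frac{N(z,x)}{N^0(z)}\leq1+\frac{\gamma^{n-1}-u^{n-1}}{S(u)}\leq\frac{S(\gamma)}{S(u)}.
\]

\emph{Case $P>1$ and $n\geq3$.} Let $y=\min\{z,\gamma\}\geq u$. The product in (\ref{tent}) is at most $y^{n-1}$. Because $y^{n-1}\geq u^n$ and $B(z)\geq B(y)$,
\[
\frac{N(z,x)}{N^0(z)}\leq\frac{B(y)+y^{n-1}}{B(y)+u^n}.
\]
The denominator is at least $yS(u)$, since
\[
B(y)+u^n-yS(u)=y\sum_{l=1}^{n-2}(y^l-u^l)-u^{n-1}(y-u)\geq(y-u^{n-1})(y-u)\geq0.
\]
The numerator equals $y[S(y)+y^{n-2}(1-y)]$. As $1-5y+7y^2>0$,
\[
6y^{n-2}(1-y)\leq6y(1-y)\leq1+y+y^2\leq S(y).
\]
The ratio is thus at most $\frac76S(\gamma)/S(u)$. This proves (\ref{high}), because $(1-1/\sqrt3)^2>\frac16$.

\emph{Case $P>1$ and $n=2$.} Now $\theta>u$. By (\ref{tent}), the ratio is at most $(z+\gamma\min\{z,\theta\})/(z+u^2)$. This bound rises in $z$ up to $\theta$ and falls afterwards, so
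\[
\frac{N(z,x)}{N^0(z)}\leq\frac{\theta(1+\gamma)}{\theta+u^2}=\frac{S(\gamma)}{S(u)}(1+\eta),
\qquad\text{where }\eta=\frac{u(\theta-u)}{\theta+u^2}.
\]
For any $q\in[u,1)$, concavity gives $\varphi\geq(\varphi(q)/q)\Lambda_q$. Then (\ref{foc0}) implies $Q^0\geq\varphi(q)N^0(q)/q\geq\varphi(q)$. Hence $f\leq1-u^2$ on $[1,\infty)$, and $\theta-u\leq(1-u^2)t^2$ with $t=\sqrt{P-1}$. By the Cauchy--Schwarz inequality,
\[
\frac1\eta=\frac1u+\frac{1+u}{\theta-u}\geq\frac1u+\frac1{(1-u)t^2}\geq\Big(1+\frac1t\Big)^2.
\]
Also $1+t\leq\sqrt{2(1+t^2)}\leq\sqrt2\,P$. Thus $\sqrt\eta\leq1-1/(1+t)\leq1-1/(\sqrt2\,P)$, which proves (\ref{high}).

\emph{Step 3: averaging.} Let $C$ be the maximum in the statement of the lemma. Average (\ref{low}) and (\ref{high}) over the initial firm $k$ and the prices. The right side of (\ref{low}) averages to $Q/Q^0$. In (\ref{high}), $\gamma_k$ is independent of $P_k$, and Lemmas~\ref{lem:foc} and~\ref{lem:home} give
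\[
\mu_k\frac{\E S(\gamma_k)}{S(u)}\leq\frac{\pi_k}{D^0}=\frac{n\pi_k}{Q^0}.
\]
Therefore the average of $N(z,x)$ is at most $(C/Q^0)N^0(z)$ for every $z\in(0,1)$.

Both sides of this inequality are linear in the function $\Lambda_z$. Interpolate $\varphi$ linearly on an equally spaced grid of $[0,1]$. The interpolant is concave and vanishes at both ends, so it is a nonnegative combination of tents and satisfies the same inequality. As the grid is refined, the interpolants converge to $\varphi$ pointwise and boundedly. The limit is $M\leq(C/Q^0)\,n\E f(T^0)=C$.
\end{proof}

The main theorem now follows by comparing this upper bound on marginal consumers with the lower bound in Lemma~\ref{lem:foc}.

\begin{thm}
\label{thm:main}
If $f$ is log concave, then for all shares, every $s$ and every equilibrium, the average relative markup is at least $1/\sqrt n$.

The bound is sharp for every $n$. For any $\varepsilon>0$, with equal shares and uniform valuations on $(0,1)$, there are $c\in(0,1)$ and $s>0$ such that a symmetric pure equilibrium exists and in every equilibrium all relative markups are below $1/\sqrt n+\varepsilon$.
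\end{thm}
\begin{proof}
Draw firm $k$ with probability $\pi_k/\Pi$, draw $P_k$ from its strategy, and let $Y=1/P_k$. By Lemma~\ref{lem:foc}, $Y$ is bounded, $Q=\Pi\,\E Y$ and $M\geq\Pi\,\E Y^2$. Lemma~\ref{lem:marg} therefore implies
\[
\E Y^2\leq\E Y\qquad\text{or}\qquad\E Y^2\leq n+\E(\sqrt n-Y)^2.
\]
The first inequality gives $\E Y\leq1$, because $(\E Y)^2\leq\E Y^2$. In the second, $\E Y^2$ cancels, leaving $\E Y\leq\sqrt n$. In both cases $\Pi/Q=1/\E Y\geq1/\sqrt n$.

For sharpness, take $g=1$ on $[0,2]$. The $K$-market is uniform, and $P^0\to1$. For $r\in(\sqrt{\mu_i},1)$ and $s=2(1-r)/(1-\mu_i)<2$,
\begin{equation}
\label{unif}
R_i(p)=\max\{p(2r-p),\ \mu_ip(2-p)\}\qquad\text{on }[0,2].
\end{equation}
Since $r^2>\mu_i$, the unique maximiser is $r$. Set all shares to $1/n$, take $r$ close to $1/\sqrt n$ and apply Lemma~\ref{lem:thin}.
\end{proof}

Equation~(\ref{unif}) shows where the decline stops. As $s$ rises, a firm follows the switchers down their demand curve, charging $r$ and earning $r^2$. Its own visitors would yield $\mu_i$ at the benchmark price. Once $r^2$ drops below $\mu_i$, the firm abandons the switchers and its price jumps back up.

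Theorem~\ref{thm:main} bounds the common price in a symmetric pure equilibrium, but only the average in other equilibria. The next result shows that no single price lies much below $\sqrt{\mu_i}$.

\begin{prop}
\label{prop:each}
If $f$ is log concave, then for every $s$ and in every equilibrium, every price in firm $i$'s support has a relative markup of at least
\[
\Big(e+\frac{n}{n-1}\cdot\frac{1-\mu_i}{\mu_i}\Big)^{-1/2}\geq\sqrt{\mu_i/e}.
\]
With equal shares the first bound is $1/\sqrt{n+e}$.
\end{prop}
\begin{proof}
Let $P<1$ be in $i$'s support. For $p\leq1$, Lemma~\ref{lem:s} allows Lemma~\ref{lem:compare} to be applied to the full prices of $i$'s visitors and $x'=(1,\ldots,1)$. This gives $\E f(p+W_i)\leq h_i(p)$, that is, $-h_i'\leq h_i$. Hence
\[
\E f(P+W_i)\leq h_i(P)\leq e\,h_i(1).
\]

Let $\psi(q)=\sup_{q'\geq q}\varphi(q')$, which is concave and weakly decreasing, and let $Z=F(T^0)$. The visitors of other firms have cutoffs of at least $1+W_i$. By Lemma~\ref{lem:compare}, their marginal mass per consumer is at most
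\[
\E\psi(F(1+W_i))\leq h_i(1)\,\E\psi(Z)/D^0.
\]
Let $z\in[0,1]$ maximise the continuous extension of $\varphi$ from $(0,1)$, and let $\varphi^*$ be the maximum. Then $\psi=\varphi^*$ below $z$ and $\psi=\varphi$ above $z$. If $z\leq u$, then $\E\psi(Z)=D^0$. Otherwise, $\varphi(q)\geq\varphi^*q/z$ below $z$, and $\Pr(Z\leq q)\leq q^{n-1}$ with equality at $q=z$. Thus
\[
\E[\psi(Z)-\varphi(Z)]\leq\varphi^*\,\E\max\{1-Z/z,0\}\leq\frac{\varphi^*z^{n-1}}n\leq\frac{\E\psi(Z)}n.
\]
In both cases $\E\psi(Z)\leq\frac n{n-1}D^0$. Lemma~\ref{lem:foc} now gives
\[
\mu_ih_i(1)\leq P^2m_i(P)\leq P^2\Big[e\mu_i+\frac n{n-1}(1-\mu_i)\Big]h_i(1).
\]
This is the first bound. The second follows from $n/(n-1)<e$.
\end{proof}

By (\ref{unif}) and Lemma~\ref{lem:thin}, no bound above $\sqrt{\mu_i}$ is possible. With equal shares, the floor for individual prices thus lies between $1/\sqrt{n+e}$ and $1/\sqrt n$. Its exact value is left open.

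\section{Extensions and discussion}
\label{sec:ext}

\textbf{General densities.}
Some restriction on the shape of $f$ is needed for a floor. It is not enough that a lone seller would have a strictly concave profit function.

\begin{prop}
\label{prop:none}
For all $n$, all shares and any $\varepsilon>0$, there are a density on $(0,1)$, a cost $c$ and an $s>0$ with the following properties. The function $(p-c)\Fb(p)$ is strictly concave on $[c,1]$, the benchmark $P^0$ exists, a pure equilibrium exists, and in every equilibrium all relative markups are below $\varepsilon$.
\end{prop}
\begin{proof}
Let $\delta>0$, $L=1+\delta$ and
\[
g(p)=\frac{1+\delta}{(p+\delta)^2}+b\max\{p-1,0\}^3,
\]
with $b>0$ chosen to make $G(1)=1$. Condition (\ref{concrev}) holds, which gives the strict concavity. On $[0,1]$, $G(p)=(1+\delta)/(p+\delta)$, so $pG(p)$ increases there. Its maximiser is thus at least $1$, and its maximum is at most $1+\delta$.

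Fix $r\in(0,1)$ below $\varepsilon/2$ and let $s=1-r$. For $p\geq r+\delta$, $R_i(p)\leq\mu_i(1+\delta)$. By contrast, $R_i(r)\to\mu_i+(1-\mu_i)r$ as $\delta\to0$. Choose $\delta<\varepsilon/2$ small enough that $R_i(r)>\mu_i(1+\delta)$ for all $i$. If necessary, perturb $r$ to avoid the exceptions in Lemma~\ref{lem:thin}. Then $p_i^*<r+\delta<\varepsilon$ for all $i$, and Lemma~\ref{lem:thin} completes the proof.
\end{proof}

\textbf{The direction of the price change.}
An increasing convex density permits a large fall in price but does not guarantee any fall. Take three firms with equal shares, $c=0$ and uniform valuations on $(0,1)$, without rescaling. For $0<x_i<1$, $M_i(x)=\prod_{j\neq i}F(1-x_i+x_j)$. At a common price $P<1-s$, this equals $1$ for a firm's own visitors and $1-s$ for the others. Total sales are $1-P(P+s)^2$, so the first order condition is
\[
P\,[3-2s+(P+s)^2]=1.
\]
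The left side increases in $P$ and decreases in $s$. The solution, about $0.322$ at $s=0$, therefore strictly \emph{increases} in $s$.

For small $s$, this solution is a stable equilibrium. At $s=0$ it is the unique best response to itself, because $M_i/D_i$ weakly increases in the own price by Lemma~\ref{lem:compare}. By continuity, best responses remain close to it for small $s$ and nearby rival prices. In that region $m_i$ is close to $1$, and the slope of marginal profit in the own price is at most $-2m_i+2P_i<-1.2$. The first order condition thus identifies the best response. The slope of marginal profit in each rival's price is a difference of two terms in $[0,0.6]$, so best responses are locally a contraction.

Theorem~4 of \cite{heinsalu2021} predicts the opposite sign for this market. The derivative in its proof omits the drop of the density to zero at the top of the support, through which a higher $s$ removes marginal consumers.

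\textbf{Discussion.}
With equal costs and i.i.d.\ valuations from a log concave or increasing density, a seller's own visitors limit how far costly switching can lower prices. By Lemmas~\ref{lem:foc} and~\ref{lem:s}, each firm keeps at least the share $\mu_i$ of its frictionless profit. With more sellers this protection shrinks, and deeper cuts become possible. The worst-case relative markup with equal shares is of order $1/\sqrt n$ for log concave densities and of order $1/n$ for increasing ones. In this sense the results support the view of \cite{heinsalu2021} that the exit effect has more room in markets with many sellers.

The floors are worst cases, and the examples that approach them are thin markets in which few consumers would consider buying from more than one seller. In these markets sellers cut prices to keep switchers from exiting, with almost no business taken from rivals. A fall in prices after switching becomes costlier therefore need not indicate that rivalry between the sellers has intensified.

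\end{document}
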